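# How incomplete can preference lists be? Thresholds for individual-based stability in roommate games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a roommate game with complete preference lists, the existence of a Nash stable or an individually stable matching can be decided in polynomial time (Aziz, 2012). We determine how much unacceptability this result tolerates. Consider a game with $n$ players, each of whom rejects or is rejected by at most $\Delta$ others in total.

For Nash stability and odd $n$, the problem is polynomial when $\Delta\le\sqrt{2n}+O(1)$, and NP-complete when $\Delta\le\sqrt{2n}+n^{\varepsilon}$ for any fixed $\varepsilon>0$. For even $n$, it is polynomial when $\Delta\le n/2$ and NP-complete when $\Delta=n/2+1$. For individual stability, games with $\Delta\le(n+r)/2$, where $r\ge0$, can be solved in time $O(n^{r+5})$. The problem is W[1]-hard in $r$, and under the Strong Exponential Time Hypothesis it has no $O(n^{r-\varepsilon})$ algorithm for any fixed $r\ge3$. These algorithms allow ties, and these lower bounds hold for strict preferences.

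We also show that it is NP-complete to decide whether a roommate game has a matching that is both contractually Nash stable and individually rational, which answers a question of Aziz. If players may be indifferent between a partner and being alone, this problem has the same thresholds as Nash stability.

## 1 Introduction

In a roommate game, players form pairs according to their preferences over one another. A player acting alone can only leave its partner and approach somebody who is single. A matching is *Nash stable* (NS) if no such move is profitable and nobody prefers being alone. *Individual stability* (IS) additionally lets the approached player refuse, whereas *contractual Nash stability* (CNS) lets the abandoned partner refuse.

Aziz [1] proved that deciding the existence of an NS or an IS matching is NP-complete. He also gave an $O(n^4)$ algorithm for games in which everybody accepts everybody [1, Theorem 5]. In such games it is enough to consider matchings with at most one single player, and each choice of that player leads to a perfect matching problem.

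We ask how far this positive result extends. Two players are *in conflict* if at least one of them finds the other unacceptable. Let $\Delta$ be the largest number of players with whom one player is in conflict, so that Aziz's algorithm handles $\Delta=0$. We locate the boundary of tractability in terms of $\Delta$ (see Table 1). For IS, it lies at $n/2+O(1)$ unless $\mathrm{FPT}=\mathrm{W}[1]$. For NS with an even number of players, it lies exactly between $n/2$ and $n/2+1$ unless $\mathrm P=\mathrm{NP}$. For NS with an odd number of players, it drops to $\sqrt{2n}$, up to an additive term $n^{\varepsilon}$.

The square root arises as follows. A matched pair can be split to absorb two single players, unless one of its members is attracted by a single player who rejects it. If $s$ single players are pairwise in conflict, they have about $s(\Delta-s)\le\Delta^2/4$ conflicts left with which to block about $n/2$ pairs. This argument considers only one kind of local change, so one might expect it to be wasteful. Our main construction shows that it is exact: one conflict per pair can block every rearrangement, however many players take part.

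The same construction settles the complexity of matchings that are both CNS and individually rational (IR) in roommate games, which was left open in [1].

## 2 Related literature

NS and IS were studied for hedonic games by Bogomolnaia and Jackson [3], and CNS is due to Sung and Dimitrov [11]. Peters and Elkind [9] strengthened Aziz's hardness results for roommate games to strict and mutual preferences with lists of length at most three. Their instances have $\Delta\ge n-4$. Bullinger et al. [4] study single-player deviations in additively separable games with bounded coalition sizes, including the bound two. We are not aware of an earlier threshold in $\Delta$ for these stability concepts.

The closest analogue concerns popular matchings. With strict complete lists, deciding their existence is polynomial for odd $n$ and NP-complete for even $n$ [5]. Bérczi-Kovács et al. [2] extend the polynomial case to minimum degree $n-c$, for constant $c$, by enumerating the set of unmatched players.

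Several of our ingredients are borrowed. Lemma 3 is Aziz's perfect matching test, applied to a set of single players. The three-player cycle in Lemma 2 is the gadget of [1, Theorem 2]. We use it to force a particular "object" to be assigned, which is related to the NP-complete question of whether serial dictatorship can give a specified object to a specified agent [10]. The count in Theorem 5 is the standard one for matchings in graphs of large minimum degree.

## 3 Preliminaries

**Roommate games.** Let $N$ be a set of $n$ players. Each player $i$ has a weak order $\succsim_i$ on $N$, in which $i$ itself stands for being alone. Player $i$ *likes* $j$ if $j\succ_i i$, *accepts* $j$ if $j\succsim_i i$, and *rejects* $j$ if $i\succ_i j$. Preferences are *strict* if every $\succsim_i$ is a linear order, and *mutual* if acceptance is symmetric.

Two distinct players are *compatible* if each accepts the other, and *in conflict* otherwise. The maximum number of players in conflict with one player is denoted by $\Delta$.

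For a matching $\pi$, we write $\pi(i)$ for the partner of $i$, with $\pi(i)=i$ if $i$ is *single*. The set of singles is $U(\pi)$. A matching is IR if all its pairs are compatible.

**Stability concepts.** Coalitions of three or more players are unacceptable. In an IR matching, a profitable move therefore consists of a player $i$ joining a single $u\ne i$ with $u\succ_i\pi(i)$. Such a move is

- always an *NS deviation*;
- an *IS deviation* if $u$ accepts $i$;
- a *CNS deviation* if $i$ is single or its partner does not like $i$.

A matching is NS, IS or CNS&IR, respectively, if it is IR and has no deviation of the corresponding kind. When the concept is fixed, we call such a matching *stable*. Every NS matching is IS and CNS&IR. For mutual preferences, NS and IS coincide. All three existence problems are in NP.

Counting rejections in both directions is necessary. Given any game, add a large even number of players who accept one another, reject the old players, and are accepted by the old players. No IR matching pairs an old player with a new one, and the new players can be perfectly matched. So existence is unaffected, and polynomial padding makes every player *issue* at most $n^\varepsilon$ rejections.

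**Complexity assumptions.** We use three standard facts.

- Independent Set is W[1]-hard when parameterized by the solution size [6].
- Under the Exponential Time Hypothesis (ETH), there is $\delta>0$ such that 3SAT with $m$ clauses cannot be solved in time $O(2^{\delta m})$ [8].
- In $r$-Orthogonal Vectors, we are given $r$ sets of $K$ vectors in $\{0,1\}^D$. We must pick one vector from each set so that no coordinate equals $1$ in all of them. Under the Strong Exponential Time Hypothesis (SETH), this cannot be done in time $K^{r-\varepsilon}D^{O(1)}$ for any fixed $r\ge2$ and $\varepsilon>0$ [13, 14].

## 4 Negative results

We begin with Nash stability.

**Theorem 1.** *Consider deciding the existence of an NS matching under strict preferences, or of a CNS&IR matching when ties with being alone are allowed. The following hold for both problems.*

1. *For every fixed $\varepsilon>0$, the problem is NP-complete for games with $n$ odd and $\Delta\le\sqrt{2n}+n^\varepsilon$.*
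2. *Assume ETH, and let $h(n)/\log n\to\infty$. There is no polynomial-time algorithm for games with $n$ odd and $\Delta\le\sqrt{2n}+h(n)$.*
3. *The problem is NP-complete for games with $n$ even and $\Delta=n/2+1$.*

All three statements come from one construction. Let $\varphi$ be a CNF formula with $m\ge0$ clauses of three literals each, and let $q\ge2$ and $p\ge1$ be integers. The game $\Gamma(\varphi,q,p)$ has *layers* $L_1,\dots,L_{m+q}$, whose indices are taken cyclically.

- For $j\le m$, layer $L_j$ represents clause $j$ and has seven players. It contains a *literal player* $c$ and an *agent* $a_c$ for each of the three literal occurrences, and one further player $t_j$.
- For $j>m$, layer $L_j$ consists of one player $u_j$, called a *lock*. Attached to it are $p$ pairs $(g,g')$ of *guards*. We call $g$ the first guard and $g'$ the second guard, and each is the *twin* of the other. Guards belong to no layer.

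Let $A$ be the set of agents and guards, and let $B$ be the set of all other players. Fix an order within each layer. Let $\Lambda_j$ list all players in layers in the order
$$L_j,\ L_{j+1},\ \dots,\ L_{j-1}.$$

Every player has a strictly ordered *primary list*, followed by a set of *tolerated* players, and rejects everybody else. In the table below, repeated entries and the owner of a list are omitted from that list.

| Player | Primary list, best first | Tolerated players |
|---|---|---|
| agent $a_c\in L_j$ | $t_j,\ c,\ \Lambda_j$ | all guards |
| first guard $g$ of $u_j$ | $g',\ \Lambda_j$ | all other guards |
| second guard $g'$ of $u_j$ | $g,\ \Lambda_{j+1}$ | all other guards |
| literal player $c$ | $a_c$, then, if $c$ is positive, all occurrences of its negation | $A\setminus\{a_c\}$ |
| $t_j$ | empty | $A$ |
| lock $u_j$ | $t_1,\dots,t_m$ | $A$ except the first guards of $u_j$ |

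The game has two versions.

- In the *strict version*, the tolerated players are ranked in any strict order above being alone, and the rejected players in any strict order below it. Here "stable" means NS.
- In the *weak version*, the tolerated players are tied with being alone. Here "stable" means CNS&IR.

Acceptance within $B$ is never reciprocated, so the members of $B$ are pairwise in conflict. The only other conflicts are between a lock and its own first guards. Hence
$$|A|=3m+2pq,\qquad |B|=4m+q,\qquad n=7m+q+2pq,\qquad \Delta=4m+q+p-1. \tag{1}$$

**Lemma 1.** *Suppose that $n$ is odd or $|B|>|A|$. In either version, $\Gamma(\varphi,q,p)$ has a stable matching if and only if $\varphi$ is satisfiable. Every stable matching leaves all locks single.*

*Proof.* Given a satisfying assignment, choose a true occurrence $c_j$ in each clause $j$. Match $a_{c_j}$ with $t_j$, every other agent $a_c$ with $c$, and every guard with its twin. This matching is IR, and its singles are the locks and the players $c_j$.

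The guards, the matched literal players and the agents $a_{c_j}$ have their first choices. Any other agent of $L_j$ prefers only $t_j$ to its partner, and $t_j$ is matched. Each $t_j$ rejects all singles. Finally, the singles reject one another, because no two chosen literals are opposite. So the matching is NS, and hence also CNS&IR.

Conversely, let $\pi$ be stable. Call a player *free* if it is single or its partner merely tolerates it. Every profitable move of a free player is a deviation in the version under consideration. Thus:

> $(*)$ A free player $i$ prefers no single on its primary list to $\pi(i)$.

A guard appears only on the primary list of its twin. So twins who are not matched to each other are both free.

*Step 1: some layer contains a single.* Members of $B$ can only be matched into $A$. If $|B|>|A|$, one of them is therefore single. If $n$ is odd, some player is single. This player is not a guard, since its twin would then violate $(*)$.

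*Step 2: if $L_{j-1}$ contains a single $x$, then $B\cap L_j$ contains a single.* We have $|B\cap L_j|=|A\cap L_j|+1$. It suffices to show that no $y\in B\cap L_j$ is matched with a player $z\in A\setminus L_j$.

Suppose that there is such a pair. Any member of $A$ on the primary list of $y$ lies in $L_j$, so $z$ is free. The primary list of $z$ contains both $x$ and $y$, and it ranks the layers in the order $L_k,L_{k+1},\dots,L_{k-1}$ for some $k$. If $k\ne j$, then $L_{j-1}$ precedes $L_j$. In that case $x\succ_z y$, contrary to $(*)$.

Thus $k=j$. Since $z\notin L_j$, it is a guard, and there are two cases.

- Player $z$ is a first guard of $u_j$. Then $y=u_j$ rejects $z$, contrary to IR.
- Player $z$ is a second guard of $u_{j-1}$. Then $x=u_{j-1}$. The twin $g$ of $z$ is free, and its list begins with $z,x$. It is matched to neither of them, so $x\succ_g\pi(g)$, contrary to $(*)$.

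*Step 3: the assignment.* Applying Step 2 around the cycle shows that every $B\cap L_j$ contains a single. In particular, all locks are single. By $(*)$ applied to a lock, no $t_j$ is single. So every clause has a single literal player. By $(*)$ again, two opposite literal players cannot both be single. Setting the literals of all single literal players to true satisfies $\varphi$. ∎

*Proof of Theorem 1.* We reduce from 3SAT, and may assume $m\ge4$. First take $p=q$, with $m+q$ odd. By (1), $n=2q^2+q+7m$ is odd and
$$\Delta=2q+4m-1<\sqrt{2n}+4m .$$

For statement 1, take the least $q\ge\max\{2,(4m)^{1/\varepsilon}\}$ of the required parity. The game has polynomial size, and $4m\le n^\varepsilon$.

For statement 2, fix $\gamma>0$ and take the least $q\ge2^{\gamma m}$ of the required parity. Since $\log_2 n\ge\gamma m$, we have $h(n)\ge4m$ for all large $m$. A polynomial-time algorithm would thus decide 3SAT in time $O(2^{C\gamma m})$, where $C$ does not depend on $\gamma$. For small $\gamma$, this contradicts ETH.

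For statement 3, take $p=1$ and $q=m-2$ instead. Then $|B|=5m-2$ and $|A|=5m-4$, so Lemma 1 applies. Moreover, $n=10m-6$ and $\Delta=5m-2=n/2+1$. ∎

Theorem 3 below shows that one single player is enough whenever $n>\binom{\Delta+2}{2}$. Without clauses, our construction shows that this inequality cannot be relaxed even by one player.

**Corollary 1.** *Let $\Delta\ge4$ be such that $n=\binom{\Delta+2}{2}$ is odd. There is a game with these parameters and strict preferences that has an NS matching, and in which every NS matching has more than $\Delta/2$ singles.*

*Proof.* The parity condition means that $\Delta=2q-2$ or $\Delta=2q-1$ for an odd $q\ge3$. Take the empty formula, with $p=q-1$ or $p=q$, respectively. By (1), the game has the required $\Delta$ and has $q(2p+1)=\binom{\Delta+2}{2}$ players. Now apply Lemma 1. ∎

The guards depend on being able to move to a player who rejects them, so IS needs a different reduction. An instance of *Packing* consists of a finite set $X$, an integer $r$ with $1\le r\le|X|$, and constraints $(S_i,b_i)$ for $i=1,\dots,k$, where $S_i\subseteq X$ and $0\le b_i\le|S_i|$. The question is whether some $Y\subseteq X$ has $|Y|=r$ and $|Y\cap S_i|\le b_i$ for all $i$.

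**Lemma 2.** *From an instance of Packing, one can construct in time $O(n^2\log n)$ a game with strict and mutual preferences and*
$$n=2\Big(|X|+\sum_i|S_i|\Big)+r+4,\qquad \Delta=\frac{n+r}{2},$$
*which has an IS matching if and only if the instance has a solution.*

*Proof.* The players form two sets $A$ and $B$. The set $A$ contains a player $w$, a player $a_x$ for each $x\in X$, and a player $a_{i,x}$ for each $i$ and each $x\in S_i$. The set $B$ is the disjoint union of

- the set $X$ and a set $T_0$ of $r$ players;
- for each constraint $i$, a set $T_i$ of $b_i$ players and a set $F_i$ of $|S_i|-b_i$ players;
- a set $Z=\{z_0,z_1,z_2\}$, with indices modulo $3$.

The acceptable players are listed below, best first. Each set is ordered arbitrarily.
$$
\begin{aligned}
a_x&:\ T_0,\ x,\ \text{the rest of }B\setminus Z,\ Z\\
a_{i,x}&:\ T_i,\ x,\ F_i,\ \text{the rest of }B\setminus Z,\ Z\\
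w&:\ B\setminus(X\cup Z),\ Z,\ X\\
z_j&:\ z_{j+1},\ z_{j-1},\ A\\
b\in B\setminus Z&:\ A
\end{aligned}
$$
The compatible pairs form a complete bipartite graph together with one triangle. As $|B|=|A|+r+2$, we have $\Delta=|B|-1=(n+r)/2$.

Suppose that $Y$ is a solution. Match $w$ with $z_0$, and $z_1$ with $z_2$. Match the players $a_x$ with $x\in Y$ to $T_0$, and every other $a_x$ to $x$. For each $i$, choose a set $S_i'$ of size $b_i$ with $Y\cap S_i\subseteq S_i'\subseteq S_i$. Match the players $a_{i,x}$ with $x\in S_i'$ to $T_i$, and the remaining players $a_{i,x}$ to $F_i$.

The set of singles is exactly $Y$. Only members of $A$ accept members of $Y$, and each member of $A$ prefers its partner to all of $Y$. So the matching is IS.

Conversely, consider an IS matching. No $z_j$ is single, since $z_{j-1}$ would join it. Hence some member of $Z$ is matched to a player $a\in A$. The set $B\setminus Z$ has $|A|+r-1$ members and at most $|A|-1$ available partners, so it contains at least $r$ singles.

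Player $a$ prefers its partner in $Z$ to all these singles. This forces $a=w$, and it forces all these singles to lie in $X$. Let $Y$ consist of $r$ of them. For every $x\in Y\cap S_i$, player $a_{i,x}$ must be matched into $T_i$, as it would otherwise join $x$. Therefore $|Y\cap S_i|\le b_i$. ∎

**Theorem 2.** *Consider deciding the existence of an IS matching in games with strict and mutual preferences and $\Delta\le(n+r)/2$.*

1. *The problem is W[1]-hard with parameter $r$. It is NP-complete for $r=n^\varepsilon$, for every fixed $\varepsilon>0$.*
2. *If $r=\rho(n)$ for a computable, nondecreasing and unbounded function $\rho$, there is no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm W[1]$.*
3. *Under SETH, there is no $O(n^{r-\varepsilon})$ algorithm for any fixed integer $r\ge3$ and any $\varepsilon>0$.*

*Proof.* Independent Set with solution size $r$ is the case of Packing with one constraint $(e,1)$ for each edge $e$. So Lemma 2 gives W[1]-hardness. Adding copies of the vacuous constraint $(\{x\},1)$ increases $n$ without changing $r$ or the answer. Polynomially many copies ensure $r\le n^\varepsilon$, which proves statement 1. A number of copies computable from $r$ ensures $r\le\rho(n)$, which proves statement 2.

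For statement 3, we may assume $\varepsilon<1$. Take an instance $X_1,\dots,X_r$ of $r$-Orthogonal Vectors, and let $X$ be the disjoint union of these sets. Add the constraints $(X_i,1)$, which force a solution to contain exactly one vector from each set. For each coordinate, let $S$ be the set of vectors with a $1$ there, and add the constraint $(S,r-1)$ if $|S|\ge r$. The solutions are exactly the orthogonal tuples. The game has $n=O(KD)$ players, so an $O(n^{r-\varepsilon})$ algorithm would contradict SETH. ∎

For CNS&IR, Theorem 1 uses ties. Without ties, hardness persists for larger $\Delta$.

**Proposition 1.** *For strict preferences, deciding the existence of a CNS&IR matching is NP-complete. On games with $\Delta\le(n+r)/2$, it is W[1]-hard with parameter $r$.*

*Proof.* Take a graph with a linearly ordered vertex set $V$, and an integer $r$ with $1\le r\le|V|$. The players are the vertices and a set $A$ of $|V|-r$ players who like everybody else. Each vertex likes all of $A$ and its later neighbours, and rejects the other vertices. Then $n=2|V|-r$ and $\Delta=|V|-1<(n+r)/2$.

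The vertices are pairwise in conflict, so every IR matching leaves at least $r$ of them single. If the matching is CNS, these singles form an independent set. Conversely, given an independent set of size $r$, match all other vertices to $A$. Every matched player is liked by its partner, and no single likes another single. So this matching is CNS&IR. ∎

## 5 Positive results

We now show that the thresholds in Section 4 cannot be lowered. Ties are allowed unless stated otherwise. Once the singles are known, all three problems are easy.

**Lemma 3.** *For each of NS, IS and CNS&IR, and for a given $U\subseteq N$, one can find a stable matching $\pi$ with $U(\pi)=U$, or report that none exists, in time $O(n^3)$.*

*Proof.* Whether $i$ has a deviation to a single $u$ depends only on $i$, $\pi(i)$ and $u$. First check that no member of $U$, when single, has a deviation to another member of $U$. Then join two players of $N\setminus U$ by an edge if they are compatible and, when matched together, neither has a deviation to a member of $U$. The required matchings are exactly the perfect matchings of this graph. The graph can be built, and a maximum matching found, in time $O(n^3)$ [7]. ∎

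It remains to restrict the sets $U$ that must be tested.

**Lemma 4.** *Fix one of the three concepts. Let $\pi$ be a stable matching with the fewest singles, and suppose that $U=U(\pi)$ has at least two members.*

1. *The members of $U$ are pairwise in conflict.*
2. *Every pair of $\pi$ contains a player who is in conflict with a member of $U$.*
3. *Suppose that the concept is IS, or that it is CNS&IR and preferences are strict. Then there are no pair $\{d,d'\}$ of $\pi$ and distinct $u,u'\in U$ such that $d$ is compatible with $u$ and $d'$ is compatible with $u'$.*

*Proof.* Let $\pi'$ be any IR matching with $U(\pi')\subsetneq U$. A player who keeps its partner has no deviation in $\pi'$. Neither does a player $i\in U$: a deviation to $u$ would give $u\succ_i\pi'(i)\succsim_i i$, so $i$ could already have made this deviation as a single in $\pi$. Thus only players who were matched in $\pi$ and changed partners need to be checked. If none of them has a deviation, then $\pi'$ contradicts the choice of $\pi$.

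For statement 1, two compatible singles could be matched to each other, leaving nobody to check.

For statement 2, suppose that both members of a pair $\{d,d'\}$ are compatible with all of $U$. Match $d$ to a most preferred member $u$ of $U$, and match $d'$ to a most preferred member of $U\setminus\{u\}$. Neither prefers a remaining single to its new partner.

For statement 3, suppose that such a pair exists. Let $U_d$ and $U_{d'}$ be the sets of singles compatible with $d$ and with $d'$, where $|U_d|\le|U_{d'}|$. Match $d$ to a most preferred $v\in U_d$. The set $U_{d'}\setminus\{v\}$ is nonempty, because either $|U_{d'}|\ge2$, or $U_d$ and $U_{d'}$ are distinct one-element sets. Match $d'$ to a most preferred member of this set.

An IS deviation of $d$ or $d'$ would lead to a compatible single that it prefers to its new partner, and there is none. Under strict preferences, $d$ and $d'$ are liked by their new partners, so they have no CNS deviation either. ∎

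**Theorem 3.** *The following hold for each of NS, IS and CNS&IR.*

1. *If $n>\binom{\Delta+2}{2}$ and a stable matching exists, then there is one with at most one single. For such games, existence can be decided in time $O(n^4)$.*
2. *If $\Delta\le\sqrt{2n}+h$ for an integer $h\ge0$, existence can be decided in time $O(n^{2h+8})$.*

*Proof.* Let $\pi$ be a stable matching with the fewest singles. Put $U=U(\pi)$, and suppose that $s=|U|\ge2$. For $x\notin U$, let $e(x)$ be the number of members of $U$ in conflict with $x$. By statements 1 and 2 of Lemma 4,
$$\sum_{x\notin U}e(x)\le s(\Delta-s+1),\qquad \big|\{x\notin U: e(x)\ge1\}\big|\ge\frac{n-s}{2}. \tag{2}$$
It follows that
$$n\le s(2\Delta+3-2s)\le\frac{(2\Delta+3)^2}{8}=\binom{\Delta+2}{2}+\frac18 .$$
Together with Lemma 3, this proves statement 1.

For statement 2, the set $U$ may have order $\sqrt n$, as Corollary 1 shows. However, it is almost determined by two of its members. By (2) and the inequality $s+n/(2s)\ge\sqrt{2n}$,
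$$\sum_{x:\,e(x)\ge1}\big(e(x)-1\big)\le s\Big(\Delta+\frac32-s-\frac{n}{2s}\Big)\le s\Big(h+\frac32\Big).$$

For distinct players $u$ and $v$, let $W_{uv}$ consist of $u$, $v$ and all players in conflict with both. If $u,v\in U$, then $U\subseteq W_{uv}$ by Lemma 4. Summing over ordered pairs of distinct members of $U$ and using $e(x)\le s$, we obtain
$$\sum_{(u,v)}|W_{uv}\setminus U|=\sum_{x\notin U}e(x)\big(e(x)-1\big)\le s^2\Big(h+\frac32\Big).$$
So some $u,v\in U$ satisfy
$$|W_{uv}\setminus U|\le\frac{s}{s-1}\Big(h+\frac32\Big)\le2h+3 .$$

The algorithm applies Lemma 3 to all sets of size at most one, and to all sets obtained from some $W_{uv}$ by deleting at most $2h+3$ players. There are $O(n^{2h+5})$ such sets. ∎

For even $n$, many more conflicts can be tolerated.

**Theorem 4.** *Let $n$ be even and $\Delta\le n/2$. For each of NS, IS and CNS&IR, if a stable matching exists, then there is one with at most two singles. Existence can therefore be decided in time $O(n^5)$.*

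*Proof.* The graph $G$ of compatible pairs has minimum degree at least $n/2-1$. Any perfect matching of $G$ is stable, so suppose that there is none. Since $n$ is even, Tutte's theorem [12] gives a set $S$ of $k$ players such that $G-S$ has at least $k+2$ odd components. In particular, $k\le n/2-1$. By the degree bound, every component has at least $n/2-k$ vertices. Thus
$$n\ge k+(k+2)\Big(\frac n2-k\Big)=n+k\Big(\frac n2-1-k\Big),$$
and so $k=0$ or $k=n/2-1$.

Let $\pi$ be a stable matching with the fewest singles. It has at least two singles, so Lemma 4 applies.

If $k=0$, then $G$ consists of two cliques of size $n/2$. By statement 1 of Lemma 4, each clique contains at most one single.

If $k=n/2-1$, the $n/2+1$ players outside $S$ are pairwise in conflict, and each is compatible with all of $S$. At least two of them are single. By statement 1 of Lemma 4, no member of $S$ is single. By statement 2, no pair of $\pi$ lies inside $S$. Hence all of $S$ is matched outside $S$, and exactly two players are single. ∎

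For IS, parity plays no role.

**Theorem 5.** *Let $\Delta\le(n+r)/2$ for an integer $r\ge-1$. If an IS matching exists, then there is one with at most $r+2$ singles, and existence can be decided in time $O(n^{r+5})$. The same holds for NS under mutual preferences, and for CNS&IR under strict preferences.*

*Proof.* Under mutual preferences NS is the same as IS, so statement 3 of Lemma 4 applies in all three cases. Let $\pi$ be a stable matching with the fewest singles, and suppose that it has $s\ge2$ of them.

For a pair $\{d,d'\}$ of $\pi$, let $U_d$ and $U_{d'}$ be the sets of singles compatible with its members. Either one of these sets is empty, or both equal the same one-element set. In both cases, $|U_d|+|U_{d'}|\le s$.

Each single is compatible with at least $n-1-\Delta$ players, all of whom are matched by statement 1 of Lemma 4. Counting the compatible pairs that contain a single gives
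$$s(n-1-\Delta)\le s\cdot\frac{n-s}{2}.$$
Therefore $s\le2\Delta+2-n\le r+2$. Apply Lemma 3 to all sets of at most $r+2$ players. ∎

| Concept | Setting | Polynomial for | Lower bound |
|---|---|---|---|
| NS; CNS&IR with ties | $n$ odd | $\Delta\le\sqrt{2n}+O(1)$ (Th. 3) | NP-complete for $\Delta\le\sqrt{2n}+n^\varepsilon$ (Th. 1) |
| NS; CNS&IR with ties | $n$ even | $\Delta\le n/2$ (Th. 4) | NP-complete for $\Delta=n/2+1$ (Th. 1) |
| IS; NS with mutual preferences | $\Delta\le(n+r)/2$ | fixed $r$ (Th. 5) | W[1]-hard in $r$; under SETH, no $O(n^{r-\varepsilon})$ algorithm for $r\ge3$ (Th. 2) |
| CNS&IR with strict preferences | $\Delta\le(n+r)/2$ | fixed $r$ (Th. 5) | W[1]-hard in $r$ (Prop. 1) |

**Table 1.** Deciding the existence of a stable matching in roommate games. The lower bounds for NS and IS hold for strict preferences.

## 6 Conclusions

Polynomial-time solvability extends well beyond complete lists, and how far it extends depends on who may refuse a move. If the approached player may refuse, each player can be in conflict with half of the population. If nobody may refuse and $n$ is odd, the limit is about $\sqrt{2n}$. For CNS&IR and odd $n$, indifference between a partner and being alone is what separates these two regimes.

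Two gaps remain. For NS with odd $n$ and $\Delta\le\sqrt{2n}+h$, the problem is polynomial for bounded $h$ and, under ETH, not polynomial for $h=\omega(\log n)$. An algorithm with running time $2^{O(h)}n^{O(1)}$ would close this window. For IS and fixed $r\ge3$, the optimal exponent lies between $r$ and $r+5$ under SETH, and we do not know its exact value.
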